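\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Randomized $2.5$-Competitive Algorithm for\\ Weighted Throughput in a Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online scheduling of equal-length weighted packets with deadlines over a fading channel, in the preemption-restart setting. Future packets and future fade states are unknown, except that the transmitter can tell whether a packet started now would meet its deadline. We give a randomized algorithm that is $2.5$-competitive against an oblivious adversary. The best previous randomized ratio was $3$, and it was proved for a channel of constant quality. Li and Zhang stated a deterministic ratio of $2.618$ for the fading model. We show that their algorithm does not attain it.
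\end{abstract}

\section{Introduction}

The rate of a wireless channel changes over time, and so does the time needed to send a packet. When packets have values and deadlines, the transmitter must repeatedly decide whether to finish its current packet or abandon it for a more valuable one. In this paper we make these decisions online, with the aim of maximizing the total value delivered on time.

Li and Zhang~\cite{LZ} studied this problem for equal-length packets, with restarts and a limited look-ahead on the channel. Their main theorem states that a deterministic algorithm, {\tt SEMI-GREEDY}, is $2.618$-competitive. That statement is incorrect, as we show in Section~\ref{sec:lower}.

The established guarantees concern a constant channel, where the problem is that of scheduling weighted equal-length jobs with restarts. Woeginger~\cite{W} showed that $4$ is the optimal deterministic ratio for \emph{intervals}, that is, jobs that must start on arrival. For arbitrary deadlines, Zheng et al.~\cite{Z} obtained the deterministic ratio $4.56$, Nguyen Kim Thang~\cite{T} obtained $2+\sqrt5$, and Borodin, He and Mottu~\cite{BHM} recently reached $4$. With randomization, Fung, Poon and Zheng~\cite{FPZ} obtained the ratio $2$ for intervals and $3$ for arbitrary deadlines. Their ratio $3$ is the best that we know of, and it is the one reported in~\cite{BHM}. Epstein and Levin~\cite{EL} proved a randomized lower bound of $1+\ln 2\approx1.693$.

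We give a randomized algorithm that is $2.5$-competitive against an oblivious adversary in the model of Li and Zhang, including their look-ahead assumption. It therefore improves the ratio of~\cite{FPZ} while allowing an arbitrary unknown channel. It is also below the value $2.618$ stated in~\cite{LZ}, although our bound is on the expected throughput.

The framework of the algorithm comes from~\cite{FPZ}. Two simulated transmitters take turns choosing a packet, and a coin decides which of them is followed. As in their algorithm for monotone intervals, the turn of one transmitter ends when the other finishes its packet. Charging a packet to its earlier transmissions and to the preceding turn is also their idea. Randomizing between a heavier and a lighter packet is familiar from unit-time packet scheduling~\cite{C}. The new ingredients are a switching probability that keeps an exact invariant in expectation, a credit for packets that the optimal schedule postpones, and a parity argument that repays this credit at each weight level.

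\section{Model}

Time consists of steps $t=0,1,2,\ldots$. All packets have length $l$. A packet $p$ has an integer release time $r_p$, an integer deadline $d_p$ and a weight $w_p>0$. We write $w(S)$ for the total weight of a set $S$ of packets. In step $t$ the channel carries $q_t\in[0,l]$ units of a single packet. A packet started at time $t$ and not interrupted is completed at time
\[
f(t)=\min\{t'>t:\ q_t+\cdots+q_{t'-1}\ge l\}.
\]
Fade states after the last deadline are irrelevant. We take them to be $l$, so that $f$ is finite. The analysis uses only the following properties:
\begin{equation}\label{eq:f}
f \text{ is nondecreasing, and } f(t)\ge t+1 .
\end{equation}
The \emph{weighted throughput} of a schedule is the total weight of the packets that it completes by their deadlines. Each packet counts at most once.

\begin{definition}
{\bf Preemption-restart.} A transmission may be aborted at any time. Its progress is lost, but the packet may later be sent again from the beginning.
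\end{definition}

A packet $p$ is \emph{alive} at time $t$ if $r_p\le t$ and $f(t)\le d_p$. By~\eqref{eq:f}, a packet that is alive at time $t$ is alive at all times from $r_p$ to $t$. We use the look-ahead assumption of~\cite{LZ} in the following form.

\begin{assumption}\label{as}
At time $t$, an online algorithm knows the packets released so far, the fade states of the steps before $t$, and which packets are alive at $t$.
\end{assumption}

In particular, the algorithm need not know whether a packet will still be alive in the next step.

\section{Algorithms and Analysis}

An instance $\mathcal I$ consists of a finite set of packets and a sequence of fade states. The adversary is \emph{oblivious}: it fixes the instance without seeing the random choices of the algorithm. Let ${\tt OPT}(\mathcal I)$ be the largest weighted throughput of an offline schedule.

\begin{definition}
{\bf Competitive ratio.} An online algorithm {\tt ON} is \emph{$c$-competitive} if there is a constant $\delta$ such that ${\tt OPT}(\mathcal I)\le c\cdot\mathbb E[{\tt ON}(\mathcal I)]+\delta$ for every instance $\mathcal I$. It is \emph{strictly} $c$-competitive if this holds with $\delta=0$.
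\end{definition}

\subsection{Lower bounds on the competitive ratio}\label{sec:lower}

The algorithm {\tt SEMI-GREEDY} of~\cite{LZ} has a parameter $\alpha>1$. It aborts its current packet for the heaviest pending packet when the latter is at least $\alpha$ times as heavy.

\begin{proposition}
For every $\alpha>1$, the competitive ratio of {\tt SEMI-GREEDY} is at least $2+\alpha$, even on a constant channel.
\end{proposition}

\begin{proof}
Let $q_t=l/3$ for all $t$, and let $\varepsilon>0$ be small. Take four packets, written as $(r_p,d_p,w_p)$:
\[
(1,4,1),\qquad (2,5,\alpha-\varepsilon),\qquad (3,11,\alpha),\qquad (5,8,\alpha^2-\varepsilon).
\]
The algorithm starts the first packet and ignores the second. It switches to the third at time $3$ and ignores the fourth. At time $6$ it has gained $\alpha$, and no other packet is alive. An offline schedule starts the second, fourth and third packets at times $2$, $5$ and $8$, and gains $2\alpha+\alpha^2-2\varepsilon$. Scaling the weights makes any additive constant negligible.
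\end{proof}

The algorithm ${\tt EDF}_\beta$, proposed in~\cite{LZ} for known fade states, behaves in the same way on this instance with $\alpha=\beta$. So the ratio $2$ stated for it does not hold either. More generally, for equal-length intervals in continuous time, no deterministic algorithm has a ratio below $4$~\cite{W}. We therefore turn to randomization.

\subsection{When both the fade states and the packets are unknown}

Our algorithm, {\tt RELAY}, simulates two transmitters $A$ and $B$. Each has its own copy of every packet, so both may send the same packet. A packet is \emph{pending} for a transmitter at time $t$ if it is alive at $t$ and that transmitter has not completed it by time $t$. A transmitter with no pending packet sends a \emph{null} packet of weight $0$, which takes as long as any other packet.

Time is divided into \emph{phases} $[t_i,t_{i+1})$, $i=1,2,\ldots$. The \emph{owner} of phase $i$ is $A$ if $i$ is odd and $B$ if $i$ is even. The owner chooses a packet during the phase, while the other transmitter finishes its own packet. Let $s_i$ be the time of the owner's last start in phase $i$. We set
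\[
t_1=s_0=0,\qquad t_{i+1}=f(s_{i-1})\quad(i\ge1).
\]
A phase may be empty. Its owner still carries out line~3 below.

\begin{algorithm}[H]
\caption{\tt RELAY}
\begin{algorithmic}[1]
\STATE Toss a fair coin to choose $A$ or $B$. The real transmitter copies the chosen one.
\FOR{each phase $i=1,2,\ldots$}
\STATE At time $t_i$ the owner starts a heaviest packet pending for it. Let $h$ be its weight.
\FOR{each time $t$ with $t_i<t<t_{i+1}$ at which alive packets are released}
\STATE Let $p$ be a heaviest alive packet released at $t$.
\IF{$w_p>h$}
\STATE With probability $\dfrac{4(w_p-h)}{5w_p-4h}$, independently of all other choices, the owner aborts its packet and starts $p$.
\STATE Set $h\leftarrow w_p$, whether or not the owner has switched.
\ENDIF
\ENDFOR
\STATE The owner sends the packet it started last to completion, at time $f(s_i)=t_{i+2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

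By~\eqref{eq:f} and induction on $i$,
\begin{equation}\label{eq:order}
s_{i-1}\le t_i\le s_i\le t_{i+1}\qquad\text{and}\qquad t_{i+2}\ge t_i+1 .
\end{equation}
Hence the phases partition time, and the number of phases in which any packet is alive is bounded in terms of the instance. A packet started in phase $i$ cannot finish before $f(t_i)\ge t_{i+1}$. The owner becomes available exactly when its next phase begins. The end of a phase can be recognized from past fade states, so {\tt RELAY} is an online algorithm under Assumption~\ref{as}.

We say that phase $i$, and its owner, \emph{select} the packet $p_i$ started at time $s_i$. A packet that passes the test in line~6 is a \emph{record}. A packet can be a record only at its release time, and so at most once. We use the following notation.
\begin{itemize}
\item $o_i$ is the weight of the packet started in line~3, and $x_i$ is the weight of $p_i$.
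\item $h_i(t)$ is the value of $h$ after time $t$ has been processed in phase $i$. It is the largest weight pending for the owner at any time in $[t_i,t]$. Thus $x_i=h_i(s_i)\ge o_i$.
\item If the owner switches in phase $i$, then $y_i$ is the value of $h$ just before the last switch.
\end{itemize}
Every selected packet is completed by its deadline, and no transmitter selects the same real packet twice. The coin in line~1 does not affect the simulation, so
\begin{equation}\label{eq:gain}
\mathbb E[{\tt RELAY}(\mathcal I)]=\tfrac12\,\mathbb E\Big[\sum_i x_i\Big].
\end{equation}

For the analysis, fix an optimal schedule {\tt OPT} that aborts nothing. Let $O$ be its set of packets, and let $u(k)$ be the time at which it starts $k\in O$.

\begin{definition}
{\bf Deferred packets.} A packet $k\in O$ is \emph{deferred} if $u(k)\ge f(r_k)$, and \emph{prompt} otherwise. The set of deferred packets is denoted by $D$.
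\end{definition}

The set $D$ does not depend on the random choices. Deferred packets are the source of difficulty, because the owner may already have sent such a packet when {\tt OPT} starts it.

If {\tt OPT} starts a packet at a time $u$ in phase $i$, its next start is at time at least $f(u)\ge f(s_{i-1})=t_{i+1}$. So {\tt OPT} starts at most one packet in each phase.

\begin{definition}
{\bf Types of phases.} Phase $i$ is \emph{free} if {\tt OPT} starts no packet in it. Otherwise, let $u_i$ be the time of that start. The phase is \emph{early} if $s_i\le u_i$, and \emph{late} if $s_i>u_i$. A late phase is \emph{costly} if $p_i$ is deferred.
\end{definition}

In a late phase $s_i>t_i$. Hence $p_i$ is a record released at time $s_i$, and $y_i$ is defined.

\begin{lemma}\label{lem:basic}
The following hold for every outcome of the random choices.
\begin{enumerate}
\item[(a)] If phase $i$ is early, then phase $i+1$ is free.
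\item[(b)] If phase $i$ is costly, then $o_{i+1}\ge x_i$.
\item[(c)] If {\tt OPT} starts a prompt packet $k$ in phase $j$, then $h_j(u_j)\ge w_k$.
\item[(d)] If {\tt OPT} starts a deferred packet $k$ in phase $j$, then $j\ge2$ and $r_k<s_{j-1}$. Suppose also that the owner of phase $j-1$ never selects $k$. Then $x_{j-1}\ge w_k$, and if phase $j-1$ is late, $y_{j-1}\ge w_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The next start of {\tt OPT} after $u_i$ is at time at least $f(u_i)\ge f(s_i)=t_{i+2}$.

(b) The packet $p_i$ is released at $s_i$ and is deferred, so $s_i\le t_{i+1}\le f(s_i)\le u(p_i)$. It is therefore alive at $t_{i+1}$. The owner of phase $i+1$ has not sent it, since that transmitter's last start was no later than $t_i<s_i$. So $p_i$ is pending for it at $t_{i+1}$.

(c) No transmitter can complete $k$ before $f(r_k)>u_j$. So $k$ is pending for the owner at $u_j$.

(d) We have $f(r_k)\le u(k)<t_{j+1}=f(s_{j-1})$, and hence $r_k<s_{j-1}$. As $s_0=0$, this forces $j\ge2$. Put $t=\max\{r_k,t_{j-1}\}$. Then $t\le s_{j-1}\le u(k)$, so $k$ is alive at $t$. Under the extra hypothesis, $k$ is pending for the owner of phase $j-1$ at time $t$. This gives $w_k\le h_{j-1}(t)\le x_{j-1}$. If that phase is late, then $t<s_{j-1}$, and so $h_{j-1}(t)\le y_{j-1}$.
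\end{proof}

We now give each phase a budget. The next two lemmas show that the algorithm can afford the budgets in expectation, and that the budgets always pay for {\tt OPT}.

\begin{definition}
{\bf Budgets.} The \emph{budget} of phase $i$ is $b_i=g_i+\lambda_ix_i+e_i$, where the three parameters are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c}
type of phase $i$ & $g_i$ & $\lambda_i$ & $e_i$\\ \hline
free & $0$ & $5/4$ & $0$\\
early, $p_i\notin D$ & $h_i(u_i)$ & $0$ & $0$\\
early, $p_i\in D$ & $h_i(u_i)$ & $1/4$ & $0$\\
late, not costly & $h_i(u_i)$ & $1/4$ & $0$\\
costly & $h_i(u_i)$ & $1$ & $\max\{0,\ \frac54y_i-x_i\}$
\end{tabular}
\end{center}
\end{definition}

\begin{lemma}\label{lem:afford}
$\mathbb E\big[\sum_i b_i\big]\le \frac54\,\mathbb E\big[\sum_i x_i\big]+\frac14\,w(D)$.
\end{lemma}

\begin{proof}
Fix $i$, and condition on all random choices made before phase $i$. This determines $t_i$, $t_{i+1}$, $o_i$ and the records of the phase. It also determines whether the phase is free and, if it is not, the time $u_i$. Let $D_i$ be the set of deferred records of the phase. We claim that, under this conditioning,
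\begin{equation}\label{eq:phase}
\mathbb E[b_i]\le\tfrac54\,\mathbb E[x_i]+\tfrac14\,w(D_i).
\end{equation}
The sets $D_i$ are disjoint subsets of $D$ in every outcome, so summing~\eqref{eq:phase} proves the lemma. For a free phase the claim is immediate. Assume that the phase is not free.

Let $v_0=o_i$, and let $v_1<\cdots<v_m$ be the weights of the records. The owner switches to record $a$ with probability
\[
\pi_a=\frac{v_a-v_{a-1}}{\frac54v_a-v_{a-1}} .
\]
Define $V_a=v_0$ if the owner switches to none of the first $a$ records. Otherwise, let $V_a$ be $\frac54$ times the weight of the packet it is sending after record $a$. Then $\mathbb E[V_a]=v_a$ by induction, because
\[
\mathbb E[V_a]=(1-\pi_a)\,v_{a-1}+\pi_a\cdot\tfrac54v_a=v_a .
\]
Let $P$ be the probability that the phase has no switch. Taking $a=m$ gives
\begin{equation}\label{eq:invariant}
\tfrac54\,\mathbb E[x_i]=v_m+\tfrac14v_0P .
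\end{equation}

Let $c$ be the number of records released at or before $u_i$, so that $g_i=v_c$. If there is no switch, the phase is early and $b_i-g_i\le v_0/4$. Let $\beta_a$ be the value of $b_i-g_i$ when the last switch is to record $a$. This event has probability at most $\pi_a$, and therefore
\begin{equation}\label{eq:budget}
\mathbb E[b_i]\le v_c+\tfrac14v_0P+\sum_{a=1}^m\pi_a\beta_a .
\end{equation}
We show that
\begin{equation}\label{eq:record}
\pi_a\beta_a\le (v_a-v_{a-1})\cdot\mathbf 1[a>c]+\tfrac14v_a\cdot\mathbf 1[\text{record $a$ is deferred}].
\end{equation}
Put $z=1-v_{a-1}/v_a\in(0,1]$, so that $\pi_a=z/(z+\frac14)$. There are three cases.
\begin{enumerate}
\item $a\le c$. Selecting record $a$ makes the phase early, so $\beta_a$ equals the second term on the right of~\eqref{eq:record}.
\item $a>c$ and the record is not deferred. Then $\beta_a=v_a/4$, and $\pi_a\beta_a\le zv_a=v_a-v_{a-1}$.
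\item $a>c$ and the record is deferred. Then $\beta_a=v_a\max\{1,\frac54(1-z)\}$, and the right side of~\eqref{eq:record} is $v_a(z+\frac14)$. We need $z\max\{1,\frac54(1-z)\}\le(z+\frac14)^2$. This follows from the identities
\[
(z+\tfrac14)^2-z=(z-\tfrac14)^2,\qquad
(z+\tfrac14)^2-\tfrac54z(1-z)=(\tfrac32z-\tfrac14)^2 .
\]
\end{enumerate}
Substituting~\eqref{eq:record} into~\eqref{eq:budget} gives $\mathbb E[b_i]\le v_m+\frac14v_0P+\frac14w(D_i)$. By~\eqref{eq:invariant}, this is~\eqref{eq:phase}.
\end{proof}

Lemma~\ref{lem:afford} takes a credit of one quarter of the weight of each deferred packet. The next lemma repays it.

\begin{lemma}\label{lem:pay}
For every outcome of the random choices, $\sum_i b_i\ge w(O)+\frac14w(D)$.
\end{lemma}

\begin{proof}
We use a charging scheme that pays $w_k$ to each prompt packet $k$ and $\frac54w_k$ to each deferred packet $k$.

\medskip\noindent\emph{Packets paid directly.}
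Suppose that {\tt OPT} starts $k$ in phase $j$. If $k$ is prompt, we pay it from $g_j$, which suffices by Lemma~\ref{lem:basic}(c). Call a deferred $k$ \emph{special} if phase $j-1$ is costly and $w_k\le y_{j-1}$. We pay a special packet from $g_j$ and $e_{j-1}$. This suffices, since $g_j\ge o_j\ge x_{j-1}$ by Lemma~\ref{lem:basic}(b), and so
\[
g_j+e_{j-1}\ge x_{j-1}+e_{j-1}\ge\tfrac54y_{j-1}\ge\tfrac54w_k .
\]
No term is used twice, because {\tt OPT} starts at most one packet per phase.

Let $D'$ be the set of deferred packets that are not special, and let $J$ be the set of phases in which {\tt OPT} starts them. The terms $g_j$ with $j\in J$ and all the terms $\lambda_ix_i$ are still unused. It is enough to prove that, for every $\tau>0$,
\begin{equation}\label{eq:level}
\tfrac54\,\big|\{k\in D': w_k\ge\tau\}\big|\ \le\ \big|\{j\in J: g_j\ge\tau\}\big|+\sum_{i:\,x_i\ge\tau}\lambda_i .
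\end{equation}
Indeed, integrating~\eqref{eq:level} over $\tau$ gives $\frac54w(D')\le\sum_{j\in J}g_j+\sum_i\lambda_ix_i$.

\medskip\noindent\emph{Leading phases.}
Fix $\tau>0$, and let $H=\{k\in D':w_k\ge\tau\}$. Call phase $i$ \emph{high} if $o_i\ge\tau$, and \emph{low} otherwise. Let $T(i)$ be the smallest index greater than $i$ of a low phase. It exists because eventually no packet is alive. Call phase $i$ \emph{leading} if $T(i)-i$ is even. In that case $T(i)\ge i+2$ and $T(i+1)=T(i)$. Hence:
\begin{equation}\label{eq:parity}
\text{if phase $i$ is leading, then phase $i+1$ is high and is not leading.}
\end{equation}

We also need the following observation.
\begin{quote}
$(*)$ If {\tt OPT} starts $k\in H$ in a low phase $j$, then the owner of phase $j$ selects $k$, and some leading phase selects $k$.
\end{quote}
To prove it, say that $k$ \emph{covers} phase $n$ if $r_k\le t_n\le u(k)$. If $k$ covers a low phase $n$, then $k$ is alive at $t_n$ but is not pending for the owner. So $k=p_i$ for some $i<n$ with $n-i$ even. By Lemma~\ref{lem:basic}(d) and~\eqref{eq:order}, $k$ covers phase $j$. This proves the first part of $(*)$.

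Now let $n$ be the first low phase that $k$ covers, and take $i$ as above. Since $r_k\le s_i\le t_{i+1}$, the packet $k$ covers phases $i+1,\ldots,n$. By the choice of $n$, phases $i+1,\ldots,n-1$ are high. Thus $T(i)=n$, and phase $i$ is leading. This proves the second part.

\medskip\noindent\emph{The charging rules.}
Let $k\in H$, and let $j$ be the phase in which {\tt OPT} starts $k$.
\begin{enumerate}
\item[R1.] If phase $j$ is high, then $k$ receives $1$.
\item[R2.] Each phase $i$ that selects $k$ gives it $1$ if the phase is leading, and $\frac14$ otherwise. If phase $i$ is both leading and early, then phase $i+1$ pays $\frac34$ of this amount on its behalf. We call that payment a \emph{subsidy}.
\item[R3.] If the owner of phase $j-1$ never selects $k$, then phase $j-1$ gives $k$ the amount $\frac14$.
\end{enumerate}

\noindent\emph{Every $k\in H$ receives at least $\frac54$.}
Suppose first that phase $j$ is high. Then $k$ receives $1$ by R1. It receives at least $\frac14$ more by R2 or R3, according to whether the owner of phase $j-1$ ever selects it.

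Suppose now that phase $j$ is low. By $(*)$ and R2, $k$ receives $1$ from a leading phase. If both transmitters select $k$, the second selection gives at least $\frac14$ more. Otherwise, by $(*)$, only the owner of phase $j$ selects $k$, and R3 gives $\frac14$.

\medskip\noindent\emph{The payments are within the right side of~\eqref{eq:level}.}
If R1 applies, then $j\in J$ and $g_j\ge o_j\ge\tau$. So the first term on the right of~\eqref{eq:level} covers all payments under R1.

Any phase $i$ that pays under R2 or R3 has $x_i\ge\tau$. For the phase that selects $k$, this is clear. A phase that pays a subsidy is high by~\eqref{eq:parity}. For R3 it follows from Lemma~\ref{lem:basic}(d).

It remains to check that phase $i$ pays at most $\lambda_i$. It makes at most one payment for its own selection, at most one subsidy, and at most one payment under R3. Only a free phase can pay a subsidy, by Lemma~\ref{lem:basic}(a).
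\begin{enumerate}
\item \emph{Phase $i$ is early.} Phase $i+1$ is free, so R3 does not apply. After any subsidy it receives, phase $i$ pays at most $\frac14$, and it pays nothing if $p_i\notin D$.
\item \emph{Phase $i$ is late and not costly.} Then $p_i\notin D$, so only R3 can apply. The phase pays at most $\frac14$.
\item \emph{Phase $i$ is costly.} If R3 applied to a packet $k$, Lemma~\ref{lem:basic}(d) would give $w_k\le y_i$, and $k$ would be special. So only R2 can apply, and the phase pays at most $1$.
\item \emph{Phase $i$ is free and leading.} By~\eqref{eq:parity} it does not follow a leading phase, so it pays no subsidy. It pays at most $1+\frac14$.
\item \emph{Phase $i$ is free and not leading.} It pays at most $\frac14+\frac34+\frac14$.
\end{enumerate}
In each case the total is at most $\lambda_i$. This proves~\eqref{eq:level}, and with it the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
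For equal-length packets in the preemption-restart setting, under Assumption~\ref{as}, {\tt RELAY} is strictly $2.5$-competitive against an oblivious adversary. Its competitive ratio is exactly $2.5$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pay} and~\ref{lem:afford},
\[
w(O)+\tfrac14w(D)\ \le\ \mathbb E\Big[\sum_i b_i\Big]\ \le\ \tfrac54\,\mathbb E\Big[\sum_i x_i\Big]+\tfrac14w(D).
\]
Cancelling $\frac14w(D)$ and using~\eqref{eq:gain}, we obtain ${\tt OPT}(\mathcal I)\le\frac52\,\mathbb E[{\tt RELAY}(\mathcal I)]$.

For the matching instance, let $q_t=l/2$ for all $t$, and release one packet with $r_p=1$ and $d_p=3$. It is alive only at time $1$, which lies inside phase~$1$. Transmitter $A$ selects it with probability $\frac45$, and $B$ never does. The expected throughput is $\frac25w_p$, and $w_p$ can be arbitrarily large.
\end{proof}

\subsection{When the fade states are known or constant}

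Known fade states imply Assumption~\ref{as}, so Theorem~\ref{thm:main} also covers that variant. The argument further applies to the continuous-time problem studied in~\cite{FPZ}.

\begin{corollary}
For weighted equal-length jobs with real release times and deadlines, on one machine with restarts, there is a randomized algorithm that is strictly $2.5$-competitive against an oblivious adversary.
\end{corollary}

\begin{proof}
Scale the job length to $1$ and run {\tt RELAY} with $f(t)=t+1$. This function is known in advance and satisfies~\eqref{eq:f}. Neither the algorithm nor Lemmas~\ref{lem:basic}--\ref{lem:pay} use the integrality of time.
\end{proof}

We do not know whether $2.5$ is optimal, with or without knowledge of the fade states. For the continuous-time problem, the corollary and the lower bound of~\cite{EL} place the optimal randomized ratio in $[1+\ln2,\ 2.5]$.

\end{document}
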